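# The Price of Confidence in Long Training: A Nearly Sharp High-Probability Curvature–Time Law for Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can gradient descent reuse a sample if it must succeed with probability $1-\delta$? We study projected gradient descent on the unit ball with convex, 1-Lipschitz, $L$-smooth losses, $L\ge1$, and a constant step at most $1/L$. Recent work determines its worst-case *expected* excess risk in terms of the sample size $n$, the smoothness $L$, and the cumulative step size $q$. We extend that law to every $\delta\le1/20$. Our upper and lower bounds agree up to a factor $\exp(O(\sqrt{\log n}))$. They agree up to powers of $\log n$ when $q\le\sqrt n+L$, or when $L\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. At unit smoothness, the worst-case $(1-\delta)$-quantile of the excess risk is
$$\min\Big\{1,\ q^{-1}+\sqrt{\log(1/\delta)/n}+q\,n^{-3/2}\log(1/\delta)\Big\}$$
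up to powers of $\log n$. The upper bound is dimension independent and holds for all horizons simultaneously. The lower bound uses exponentially large dimension. The main step shows that even an exponentially rare family of samples contains many pairs with nearby outputs.

## 1 Introduction

A learner usually trains once, so a guarantee is most useful when it covers nearly every sample. For projected gradient descent (PGD) on smooth convex losses, the standard route to such guarantees is uniform stability. The stability parameter has order $q/n$ (Hardt et al., 2016). The optimal conversion to a tail bound then gives excess risk
$$O\Big(q^{-1}+\sqrt{\log(1/\delta)/n}+(q/n)\log(1/\delta)\Big)\tag{1}$$
with probability $1-\delta$ (Nguyen-Cung & Nguyen, 2026). This says nothing once $q$ reaches $n$.

In expectation, much longer training is safe. Anonymous (2026, Theorem 2.1) determine the worst-case expected risk of PGD on the unit ball for every $L\ge1$. At $L=1$, their overfitting term is $q/n^{3/2}$. They note that their result does not give a high-probability law. Applying Markov's inequality to it costs a factor $1/\delta$. At $L=1$, $q=n$ and $\delta=1/n$, both that bound and (1) are vacuous.

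Does long training remain safe at high confidence? It does, at a cost that we determine up to subpolynomial factors. The expected law is governed by the distance $D$ through which one observation typically moves the output. We prove that confidence $1-\delta$ replaces $D$ by approximately $\sqrt{\log(1/\delta)}\,D$. In the example above, the excess risk is $\widetilde O(n^{-1/2})$ with probability $1-1/n$.

Why does this need a new argument? The expected law follows from a bound on mean squared replacement influence, and this influence can have heavy tails (Remark 2.3). We work directly with the family of samples on which PGD fails. If that family were too large, it would contain two samples with nearby outputs, one of which fits an observation on which the other fails badly. That is impossible.

Our contributions, all for the loss class and algorithm of Section 2.1, are the following.

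- **A high-probability curvature–time bound.** Theorem 2.1 covers every $L\ge1$ and every dimension. One event controls the last iterate and the full average at all horizons, so the stopping time may depend on the data.
- **A nearly matching dependence on confidence.** Theorem 2.4 shows that, in large dimension, the overfitting term must grow with $\log(1/\delta)$ as in the upper bound, up to a factor $\exp(O(\sqrt{\log n}))$.
- **A close-pair principle.** Theorem 3.1 is a substitute for average stability that remains valid inside an arbitrary rare event.

## 2 Convex losses: the curvature–time–confidence law

### 2.1 Learning setup and outputs

An *instance* consists of a distribution $P$ and jointly measurable losses $f(\cdot,z)$ that are convex, 1-Lipschitz and $L$-smooth on some $\mathbb R^d$. We normalize $f(0,z)=0$ when needed for integrability. Let $F$ be the population risk, $F^*$ its minimum on the unit ball $\mathbb B$, and $F_S$ the empirical risk of $S\sim P^n$. Throughout, $n\ge2$, $L\ge1$ and $0<\eta\le1/L$. The algorithm is
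$$w_0=0,\qquad w_{j+1}=\Pi_{\mathbb B}\big(w_j-\eta\nabla F_S(w_j)\big),\qquad q=\eta T .$$
Its output $\widehat w$ is either $w_T$ or $\bar w_T=T^{-1}\sum_{j=1}^Tw_j$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

Define
$$D(q)^2=\frac1n+\frac q{n^2}\min\{q,\sqrt n+L\},\qquad \varphi(r)=\min\{r,Lr^2\}.$$
In this notation, Anonymous (2026) prove that the worst-case expected excess risk has order $\min\{1,q^{-1}+n^{-1/2}+\varphi(D(q))\}$. We use this fact only for comparison. Our bounds involve
$$\ell=\log(n/\delta),\qquad \Phi_\delta(q,k)=\min\Big\{1,\ \frac1q+\sqrt{\frac{\log(1/\delta)}n}+\varphi\big(\sqrt k\,D(q)\big)\Big\}.$$

### 2.2 The high-probability law

**Theorem 2.1** (Upper bound at all horizons). *There is a universal $C$ with the following property. Fix an instance in any dimension, a step $0<\eta\le1/L$, a level $0<\delta\le1/20$, and an integer $J\ge1$. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and both outputs,*
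$$F(\widehat w)-F^*\le C\,\Phi_\delta\big(q,\Lambda_J(q)\,\ell\big),$$
*where*
$$\Lambda_J(q)=C^J\log^C(en)\,\frac{\min\{q,\sqrt n+n^{1/J}L\}}{\min\{q,\sqrt n+L\}} .$$

The integer $J$ is a parameter of the analysis. Taking $J=\lceil\sqrt{\log n}\rceil$ gives $\Lambda_J\le\exp(O(\sqrt{\log n}))$ for all $L$ and $q$. The factor is polylogarithmic if $L\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, by taking $J=\lceil1/\varepsilon\rceil$. It is also polylogarithmic if $q\le\sqrt n+L$, by taking $J=1$.

*Remark 2.2.* **Unit smoothness.** For $L=1$ and $q\ge\sqrt n$, the theorem gives
$$F(\widehat w)-F^*\lesssim\sqrt{\frac{\log(1/\delta)}n}+\log^C(en)\,\frac{q\log(n/\delta)}{n^{3/2}} .$$
Thus the whole window $\sqrt n\le q\le n$ has risk $\widetilde O(n^{-1/2})$ with polynomially small failure probability. At $q=n$, the bound still vanishes for $\delta=\exp(-n^{1/2-\varepsilon})$.

*Remark 2.3.* **Influence does not concentrate.** Take $f(w,z)=zw$ with uniform signs $z$, even $n$, and $q=n$. The sample is balanced with probability of order $n^{-1/2}$. On that event $w_T=0$, and changing any single sign moves $w_T$ to $\pm1$. The average squared influence is therefore constant with polynomial probability. Theorem 2.1 cannot be obtained by proving an exponential tail for it.

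### 2.3 Nearly matching overfitting events

**Theorem 2.4** (Lower bound at every confidence level). *There is a universal $c>0$ such that, for all $n\ge2$, $L\ge1$, $0<\eta\le1/L$, $T\ge1$ and $0<\delta\le1/20$, some instance of dimension $2^{O(n^2)}$ has the following property. With probability greater than $\delta$, both outputs satisfy*
$$F(\widehat w)-F^*\ge c\,\Phi_\delta\big(q,\ \ell/\log^3(en)\big).$$

The two theorems determine the worst-case $(1-\delta)$-quantile, over all dimensions, within a factor $O(\Lambda_J(q)\log^3(en))$.

*Remark 2.5.* **Confidence shortens the training window.** Suppose $\ell\le n$, and ignore the factor just described. The overfitting term overtakes the statistical term at
$$q\approx\max\Big\{\sqrt n,\ \frac n{L\sqrt\ell}\Big\},$$
and it reaches constant order at
$$q\approx\max\Big\{\frac n{\sqrt\ell},\ \frac{n^2}{\ell(\sqrt n+L)}\Big\}.$$
At $L=1$, these times are $n/\sqrt\ell$ and $n^{3/2}/\ell$.

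*Remark 2.6.* **Why rare samples overfit sooner.** An instance that fails only with probability $\delta$ needs to recognize only a sparse family of samples. We choose a family whose members differ in at least $k\approx\ell/\log n$ observations. This separation gives $k$ times more room in the inequalities imposed by convexity. The squared displacement in a harmful direction can then be $k$ times larger.

## 3 A close-pair principle for rare samples

Fix $2n$ convex, 1-Lipschitz, $L$-smooth functions $f_1,\dots,f_{2n}$, together with $\eta$, $T$ and an output rule. For an $n$-element set $S\subset[2n]$, let $\widehat w_S$ be the output of PGD on $n^{-1}\sum_{i\in S}f_i$.

Define a law $\mathbb P_\epsilon$ on triples $(S,U,R)$ as follows. The set $S$ is uniform among all subsets of $[2n]$. Independently, $R$ contains each index with probability $\epsilon$. The set $U$ is obtained from $S$ by redrawing the membership of each index in $R$ with a fair coin. Put
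$$D_J^2=\frac1n+\frac q{n^2}\min\{q,\sqrt n+n^{1/J}L\}.$$

**Theorem 3.1** (Close pairs). *There are universal $C\ge1$ and $0<\rho_0<1$ such that the following holds for every integer $J\ge1$, with $\Gamma=C^J\log^C(en)$. Let $p\ge1$, and let $\mathcal A$ be any family of at least $e^{-p}4^n$ sets of size $n$ in $[2n]$. For every $1\le t\le\rho_0n$, there is $\epsilon\in[t/n,1]$ such that*
$$\mathbb P_\epsilon\big(S,U\in\mathcal A,\ \ \|\widehat w_S-\widehat w_U\|^2\le\Gamma tD_J^2\big)\ge e^{-\Gamma p}.$$

The probability bound does not deteriorate with $t$. By taking $t$ sufficiently large, we can therefore find a close pair whose exchanged observations are also statistically typical. Appendix D derives Theorem 2.1 from such a pair.

The proof of Theorem 3.1 decreases $\epsilon$ in stages. At each stage, we freeze the gradients along one reference trajectory. An inequality on the discrete cube handles the resulting linear problem. Dissipation from the shared losses controls the error made by freezing. There are $O(J+\log\log(en))$ stages, and each loses a constant factor.

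## 4 Related work

**Overfitting of gradient methods.** The closest work is Anonymous (2026), whose expected law we extend. We borrow their use of dissipation from unchanged losses, their residuals centered at a population minimizer, and their idea of centered multiscale features for high curvature. Their absorption argument uses an orthogonal decomposition under the product law. Theorem 3.1 takes its place on rare events. Burla & Livni (2026) prove a nonsmooth lower bound of order $\min\{1,\sqrt{q/n^{3/2}}\}$ at constant probability. Our lower bound follows their division into a block that records the sample and a block that incurs risk. The latter block descends from Shalev-Shwartz et al. (2010) and Feldman (2016).

**Stability and tail bounds.** Feldman & Vondrák (2019) and Bousquet et al. (2020) obtained nearly optimal tails from uniform stability. Nguyen-Cung & Nguyen (2026) removed the remaining logarithm, and Dewasurendra (2026) showed that the result is optimal over general uniformly stable learners. Klochkov & Zhivotovskiy (2021) improve the sampling term under a Bernstein condition. For PGD, these bounds retain the term $q/n$. Lei & Ying (2020) convert average squared stability into expected risk for smooth losses. We use the pointwise inequality behind that conversion.

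**Techniques.** Lemma B.1 compares products of shifted half-lines. Nguyen-Cung & Nguyen (2026) use related threshold events to bound an exponential moment from above. We need a lower bound on overlaps, with no sensitivity assumption on the shifts. The quadratic-to-linear cost in that lemma is familiar from concentration for the exponential measure (Maurey, 1991). Our lower bound also uses greedy codes (Gilbert, 1952) and the smooth convex interpolation condition of Taylor et al. (2017).

## 5 Conclusion

For PGD on the unit ball with smooth convex Lipschitz losses, the curvature–time law extends to small failure probabilities, up to subpolynomial factors. Confidence multiplies the squared influence scale by about $\log(1/\delta)$, and this cost is necessary.

Two limitations remain. Our bounds do not match up to constants, so at constant $\delta$ the expected law of Anonymous (2026) is more precise. Our lower bound also uses exponential dimension, whereas theirs uses polynomial dimension.

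---

## Appendix

**Reading guide.** Appendices A and B supply the estimates used in Appendix C to prove Theorem 3.1. Appendix D proves Theorem 2.1. Appendix E proves Theorem 2.4 and can be read independently.

Besides standard convex analysis and elementary concentration inequalities, we use four classical results.

- *Contraction* (Ledoux & Talagrand, 1991). For 1-Lipschitz $\chi$, independent uniform signs $\varepsilon_i$, and bounded $A\subset\mathbb R^m$, we have $\mathbb E\sup_{x\in A}\sum_i\varepsilon_i\chi(x_i)\le\mathbb E\sup_{x\in A}\sum_i\varepsilon_ix_i$.
- *Sudakov's inequality* (same reference). If $g$ is standard Gaussian and $\mathbb E\sup_{x\in A}\langle g,x\rangle\le s$, then $A$ can be partitioned into at most $\exp(Cs^2/r^2)$ sets of diameter at most $r$.
- *Harris's inequality* (Harris, 1960). Two decreasing events of independent bits are nonnegatively correlated.
- *Log-concavity* (Prékopa, 1973). A convolution of integrable log-concave functions is log-concave.

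Throughout, $H(x)=\log\cosh x$. This function is even, convex and 1-Lipschitz, with $H(x)\asymp\min\{x^2,|x|\}$. It satisfies
$$H(x)\le x^2/2,\qquad H(x+y)\le2H(x)+2H(y),\qquad |x|\le\min\{1,|x|\}+3H(x).$$

## A Trajectory and sampling estimates

### A.1 Comparing two trajectories

Work in the setting of Section 3. For $0\le j<T$, put $\omega_j=1$ if the output is the last iterate, and $\omega_j=(T-j)/T$ if it is the average. Let $\Omega=\sum_j\omega_j\le T$. Give $(\mathbb R^d)^T$ the inner product $\Omega^{-1}\sum_j\omega_j\langle x_j,y_j\rangle$.

For the trajectory $(w_j)$ of an $n$-set $S$, define
$$Y_S=(w_j)_{j<T},\qquad X_S=(w_{j+1})_{j<T},\qquad B_i(S)=(\nabla f_i(w_j))_{j<T}.$$
All three have norm at most one. The vector $B_i(S)$ is the gradient at $Y_S$ of the convex $L$-smooth function $y\mapsto\Omega^{-1}\sum_j\omega_jf_i(y_j)$.

For $n$-sets $S,U$, define
$$v_i(S,U)=\langle B_i(S),X_U-X_S\rangle,\qquad d_i=\langle B_i(S)-B_i(U),X_S-X_U\rangle,$$
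so that $d_i=-v_i(S,U)-v_i(U,S)$. Put
$$N(S,U)=\sum_{i\in S}v_i(S,U)+\sum_{i\in U}v_i(U,S).$$
The *margin* of the pair is the contribution of the exchanged observations:
$$M(S,U)=\sum_{i\in S\setminus U}v_i(S,U)+\sum_{i\in U\setminus S}v_i(U,S)=N(S,U)+\sum_{i\in S\cap U}d_i .\tag{A.1}$$
For $W\subset S\cap U$, set $E_W(S,U)=\mathcal D+\mathcal Q$, where
$$\mathcal D=\sum_{i\in W}\langle B_i(S)-B_i(U),Y_S-Y_U\rangle,\qquad \mathcal Q=nL\,\|(X_S-X_U)-(Y_S-Y_U)\|^2 .$$
Every summand of $\mathcal D$ is nonnegative.

**Lemma A.1** (Dissipation). *We have $N\ge0$ and*
$$\sum_{i\in W}\|B_i(S)-B_i(U)\|^2\le LE_W,\qquad\sum_{i\in W}|d_i|\le2E_W,\tag{A.2}$$
$$\frac45N+\sum_{i\in W}d_i\ge\frac{E_W}{15}+\frac{2n}{5q}\|\widehat w_S-\widehat w_U\|^2.\tag{A.3}$$
*In particular,*
$$0\le E_W\le15M,\qquad\|\widehat w_S-\widehat w_U\|^2\le\frac{5q}{2n}M.\tag{A.4}$$
*If $S'$ is a third $n$-set containing $W$, then*
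$$\sum_{i\in W}|\langle B_i(S)-B_i(U),X_{S'}-X_S\rangle|\le2\big[E_W(S,U)+E_W(S',U)+E_W(S,S')\big].\tag{A.5}$$

*Proof.* Let $\Delta_j$ be the difference of the two iterates, and $G_j$ the difference of their empirical gradients. Firm nonexpansiveness of projection gives $\|\Delta_{j+1}\|^2\le\langle\Delta_j-\eta G_j,\Delta_{j+1}\rangle$. Equivalently,
$$\|\Delta_{j+1}\|^2-\|\Delta_j\|^2+\|\Delta_{j+1}-\Delta_j\|^2\le-2\eta\langle G_j,\Delta_{j+1}\rangle .$$
Sum with weights $\omega_j$. The first two terms give $\|\Delta_T\|^2$ or $T^{-1}\sum_{j=1}^T\|\Delta_j\|^2$, according to the output. In either case this is at least $\|\widehat w_S-\widehat w_U\|^2$. The right side sums to $2\eta\Omega N/n$. Since $\eta\Omega\le q$ and $1/\eta\ge L$,
$$N\ge\frac n{2q}\|\widehat w_S-\widehat w_U\|^2+\frac{\mathcal Q}2 .\tag{A.6}$$

Cocoercivity gives $\sum_W\|B_i(S)-B_i(U)\|^2\le L\mathcal D$. By Cauchy–Schwarz, replacing $X$ by $Y$ in the terms $d_i$ changes them by at most $\sqrt{\mathcal D\mathcal Q}$ in total absolute value. This proves (A.2). It also gives
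$$\sum_Wd_i\ge\mathcal D-\sqrt{\mathcal D\mathcal Q}\ge\mathcal D/4-\mathcal Q/3 .$$
Adding $4/5$ of (A.6) proves (A.3). Taking $W=S\cap U$ and using (A.1) gives (A.4), because $E_W$ increases with $W$.

For (A.5), let $\beta_i(S,U)\ge0$ be the Bregman divergence of the $i$th time-averaged loss at $Y_S$, with base point $Y_U$. Then
$$\langle B_i(S)-B_i(U),Y_{S'}-Y_S\rangle=\beta_i(S',U)-\beta_i(S',S)-\beta_i(S,U).$$
Summed over $W$, each divergence is at most the $\mathcal D$ of its pair. Replacing $Y$ by $X$ costs at most $\sqrt{\mathcal D(S,U)\mathcal Q(S,S')}$. This proves (A.5). ∎

### A.2 Random subsets of indices

**Lemma A.2** (Sampling). *Let $(b_i)_{i\in V}$ be finitely many vectors in a Euclidean space. Let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Let $R\subset V$ contain each index independently with probability $\alpha\le1/2$. With probability at least $3/4$, all $\|u\|\le2$ satisfy*
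$$\sum_{i\in R}\chi(\langle b_i,u\rangle)\le\frac\alpha{1-\alpha}\sum_{i\in V\setminus R}\chi(\langle b_i,u\rangle)+32\Big(\alpha\sum_{i\in V}\|b_i\|^2\Big)^{1/2}.$$

*Proof.* The left side minus the first term on the right equals
$$(1-\alpha)^{-1}\sum_i(\mathbf 1_{i\in R}-\alpha)\chi(\langle b_i,u\rangle).$$
Its supremum over $u$ is nonnegative. By symmetrization and contraction, the expected supremum is at most
$$8\,\mathbb E\Big\|\sum_{i\in R}\varepsilon_ib_i\Big\|\le8\Big(\alpha\sum_i\|b_i\|^2\Big)^{1/2}.$$
Markov's inequality completes the proof. ∎

## B An inequality on the cube

Let $Q$ be a finite set and $\sigma$ uniform on $\{-1,1\}^Q$. Let $R\subset Q$ contain each index independently with probability $\rho$. Obtain $\sigma'$ by redrawing the coordinates in $R$.

**Lemma B.1.** *There is a universal $0<c_0\le1$ such that each $0<\rho\le c_0$ admits $a\in[c_0/\rho,\,1/(c_0\rho)]$ with the following property. Let $A\subset\{-1,1\}^Q$ and $x:A\to\mathbb R^Q$ satisfy*
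$$\sum_i\sigma_ix_i(\sigma)\le K,\qquad\sum_iH(x_i(\sigma))\le K\qquad(\sigma\in A).$$
*Write $\xi_i=x_i(\sigma)-x_i(\sigma')$. Then*
$$\mathbb E\Big[\mathbf 1_{\sigma,\sigma'\in A}\exp\Big(-a\sum_{i:\sigma_i\ne\sigma_i'}\sigma_i\xi_i-c_0\sum_{i\in R}H(a\xi_i)\Big)\Big]\ge e^{-CK}\,\mathbb P(A)^2 .$$

*Proof.* **One coordinate.** For small $s>0$, let $h$ be the convolution of $\sqrt2e^{-y}\mathbf 1_{y>0}$ with the $N(0,s^2/2)$ density. For a sign $\tau$ and $x\in\mathbb R$, put $h_{\tau,x}(y)=h(\tau(y-x))$. In $L^2(\mathbb R)$,
$$\langle h_{\tau,x},h_{\tau,x'}\rangle=k_0(x-x'),\qquad\langle h_{\tau,x},h_{-\tau,x'}\rangle=k_1(\tau(x-x')).$$
Here, with $g$ standard Gaussian and $y_-=\max\{-y,0\}$,
$$k_0(x)=\mathbb E\,e^{-|x+sg|},\qquad k_1(x)=2\,\mathbb E\big[(x+sg)_-\,e^{-|x+sg|}\big].$$
Both functions are log-concave, and $k_0$ is even. As $s\to0$,
$$\frac{1-k_0(st)}s\to\mathbb E|t+g|,\qquad\frac{k_1(st)}s\to2\,\mathbb E(t+g)_- .\tag{B.1}$$
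The convergence is locally uniform together with two derivatives. To see this, differentiate the Gaussian density and use dominated convergence.

Let $V=k_0+k_1$. The number $2k_1(0)/V(0)$ is continuous in $s$ and asymptotic to $4s/\sqrt{2\pi}$. For every sufficiently small $\rho$, we can therefore choose $s\asymp\rho$ so that it equals $\rho$. Put $a=-k_1'(0)/k_1(0)$. We need three estimates.

First, $\log\mathbb E(t+g)_-$ has derivative $-\sqrt{\pi/2}$ and second derivative $1-\pi/2<0$ at zero. Hence $a\asymp1/\rho$. Moreover, the concave function $\log k_1(st)$ has second derivative at most $-c$ on a fixed neighborhood of zero. It follows that
$$k_1(x)\le k_1(0)\,e^{-ax-cH(ax)}\qquad(x\in\mathbb R).\tag{B.2}$$

Second, $\mathbb E|t+g|-\mathbb E|g|$ is even and has positive second derivative. At $t=2$ it exceeds $2\mathbb Eg_-$. By (B.1), the difference $k_0(0)-k_0(st)$ is at least $cst^2$ for $|t|\le2$, and at least $k_1(0)$ at $|t|=2$. It increases with $|t|$. Thus
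$$k_0(x)\le k_0(0)-k_1(0)\min\{1,cH(ax)\}.\tag{B.3}$$

Third, $V$ is a Gaussian smoothing of $(1+2x_-)e^{-|x|}$. This function has a bounded Lipschitz derivative, equal to $-1$ at zero. For small $s$, we get $|V''|\le C$, $V(x)\ge e^{-|x|}/2$, and $a_0:=-V'(0)/V(0)\in[0,2]$. Use Taylor's theorem for $\log V$ when $|x|\le1$, and the exponential lower bound otherwise. This gives
$$V(x)/V(0)\ge e^{-a_0x-CH(x)}.\tag{B.4}$$

**Tensor products.** Let $u_{\tau,x}=\sqrt{2/V(0)}\,h_{\tau,x}$ and $u_0=(u_{1,0}+u_{-1,0})/2$. Then $\|u_0\|=1$ and $\langle u_{\tau,x},u_0\rangle=V(\tau x)/V(0)$. For small enough $c_0$, estimates (B.2) and (B.3) give, with $\xi=x-x'$,
$$0\le\langle u_{\tau,x},u_{\tau',x'}\rangle\le2(1-\rho)\mathbf 1_{\tau=\tau'}+\rho\exp\big(-a\tau\xi\,\mathbf 1_{\tau\ne\tau'}-c_0H(a\xi)\big).\tag{B.5}$$
Define $\Psi=\mathbb E\big[\mathbf 1_A(\sigma)\bigotimes_iu_{\sigma_i,x_i(\sigma)}\big]$. By (B.4) and the hypotheses,
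$$\|\Psi\|\ge\langle\Psi,u_0^{\otimes Q}\rangle\ge e^{-CK}\,\mathbb P(A).$$
Now write $\|\Psi\|^2$ as an average over two independent sign vectors, and apply (B.5) in each coordinate. Expand the product, letting $R$ be the set of coordinates where the second term is selected. The result is exactly the expectation in the lemma. ∎

## C Proof of the close-pair principle

Fix $\mathcal A$ and $p$ as in Theorem 3.1, and put $\rho_0=\min\{c_0,1/240\}$. For $S,U\in\mathcal A$, define
$$\mathcal H_\lambda(S,U,R)=\sum_{i\in R\cap S}H(\lambda v_i(S,U))+\sum_{i\in R\cap U}H(\lambda v_i(U,S)).$$
We track the quantity
$$\mathcal Z(\epsilon,\lambda)=\mathbb E_\epsilon\big[\mathbf 1_{S,U\in\mathcal A}\exp\big(-\lambda M(S,U)-\mathcal H_\lambda(S,U,R)\big)\big].$$
Since $M\ge0$, it is nonincreasing in $\lambda$. For $K\ge1$,
$$\mathcal Z(\epsilon,\lambda)\ge e^{-K}\quad\Longrightarrow\quad\mathbb P_\epsilon(S,U\in\mathcal A,\ \lambda M+\mathcal H_\lambda\le2K)\ge e^{-K}/2.\tag{C.1}$$

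Write $W=S\setminus R=U\setminus R$. We use two conditional descriptions of $\mathbb P_\epsilon$. Given $(R,W)$, the sets $S,U$ are independent and identically distributed. Given $(S,U)$, the set $R$ contains $S\triangle U$, and it contains each other index independently with probability $\epsilon/(2-\epsilon)$.

### C.1 The initial scale

**Lemma C.1.** *If $0<\lambda\le p/\sqrt n$, then $\mathcal Z(\rho_0,\lambda)\ge e^{-Cp}$.*

*Proof.* Let $\epsilon=\rho_0$. Given $R$, call $S$ *regular* if $S\in\mathcal A$ and all $\|u\|\le2$ satisfy
$$\sum_{i\in S}\langle B_i(S),u\rangle\le\frac1{1-\epsilon}\sum_{i\in W}\langle B_i(S),u\rangle+32\sqrt n,\tag{C.2}$$
$$\sum_{i\in S\cap R}H(\lambda\langle B_i(S),u\rangle)\le\sum_{i\in W}H(\lambda\langle B_i(S),u\rangle)+32p.\tag{C.3}$$
Apply Lemma A.2 conditionally on $S$, with $\chi(x)=x$ and with $\chi(x)=H(\lambda x)/\lambda$. It shows that $S$ is regular with probability at least $e^{-p}/2$.

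**Shared indices.** Fix $(R,W)$, and let $S,U$ be regular. Apply (C.2) to each set, with $u=\pm(X_U-X_S)$, and add. This gives
$$(1-\epsilon)N+\sum_Wd_i\le64\sqrt n .$$
Since $N\ge0$ and $1-\epsilon\ge4/5$, inequalities (A.3) and (A.2) imply
$$E_W(S,U)+\sum_{W}|d_i|+N(S,U)\le C\sqrt n.\tag{C.4}$$

**A partition.** Fix one regular set $S_0$ for this $(R,W)$, if there is one. The set
$$\{(\langle B_i(S_0),x\rangle)_{i\in W}:\|x\|\le1\}$$
has Gaussian width at most $\sqrt n$. By Sudakov's inequality, it splits into at most $e^{Cp}$ cells of diameter at most $\sqrt{n/p}$. Assign each regular $S$ to the cell determined by $x=X_S$. If $S,U$ have the same cell, then (A.5) and (C.4) give
$$\sum_WH(\lambda v_i(S,U))\le\frac{\lambda^2n}{2p}+\lambda\sum_W|\langle B_i(S)-B_i(S_0),X_U-X_S\rangle|\le Cp .$$
The same holds with $S,U$ exchanged. By (C.3), $\mathcal H_\lambda\le Cp$.

Given $(R,W)$, Cauchy–Schwarz shows that $S,U$ are regular and share a cell with probability at least $e^{-Cp}\,\mathbb P(S\text{ regular}\mid R,W)^2$. By Jensen's inequality, the unconditional probability is at least $e^{-C_1p}$ for a universal $C_1$.

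**The remaining common indices.** Given $S,U\in\mathcal A$, let $y_i=\min\{1,\lambda|d_i|\}$. For $\alpha\le1/4$ and $0\le y\le1$, we have $\alpha e^y+(1-\alpha)e^{-y}\le1$. The exponential Markov inequality, applied conditionally on $(S,U)$, shows that
$$\sum_{R\cap S\cap U}y_i\le\sum_Wy_i+C_1p+1$$
fails with probability at most $e^{-C_1p-1}$.

With probability at least $e^{-C_1p}/2$, all the preceding bounds hold together. On that event,
$$\lambda\sum_{R\cap S\cap U}|d_i|\le\sum_{R\cap S\cap U}\big(y_i+3H(\lambda d_i)\big)\le Cp+6\mathcal H_\lambda\le Cp .$$
Equations (A.1) and (C.4) now give $\lambda M+\mathcal H_\lambda\le Cp$ on the same event. ∎

### C.2 Passing to a finer scale

**Lemma C.2.** *There is a universal $0<c_1\le1$ such that the following holds. Suppose $K\ge1$, $\mathcal Z(\epsilon,\lambda)\ge e^{-K}$, and*
$$\epsilon\le\rho\le\rho_0,\qquad\epsilon\lambda L\le\rho^2K .$$
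*Then $\mathcal Z(\epsilon\rho/2,\ c_1\lambda/\rho)\ge e^{-CK}$.*

*Proof.* **A good event.** Condition on $S,U\in\mathcal A$. Apply Lemma A.2 on $S\cap U$, with $b_i=B_i(S)-B_i(U)$ and $\chi=|\cdot|$. By (A.2) and (A.4), with probability at least $3/4$, all $\|u\|\le2$ satisfy
$$\sum_{R\cap S\cap U}|\langle b_i,u\rangle|\le\epsilon\sum_W|\langle b_i,u\rangle|+C\sqrt{\epsilon LM(S,U)}.\tag{C.5}$$
Both (C.5) and the event $\lambda M+\mathcal H_\lambda\le2K$ are decreasing in $R$. By Harris's inequality and (C.1), they hold together, with $S,U\in\mathcal A$, with probability at least $e^{-K}/4$. This joint event is symmetric in $S,U$.

Define
$$G(S,U)=\sum_{U\setminus S}v_i(U,S)-\sum_{R\cap S\cap U}v_i(U,S).$$
By (A.2) and (A.4),
$$G(S,U)+G(U,S)=M+\sum_{R\cap S\cap U}d_i\le31M .$$
Imposing $G(S,U)\le16M$ therefore retains at least half of the probability. Call the resulting event $\mathcal G$. Then $\mathbb P_\epsilon(\mathcal G)\ge e^{-K}/8$.

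**Freezing the gradients.** Let $Q=R\cap U$, and condition on $\mathcal F=(R,U,S\setminus Q)$. The signs $\sigma_i=1-2\cdot\mathbf 1_{i\in S}$, $i\in Q$, are then uniform. Let $A$ be the set of sign vectors for which $\mathcal G$ holds. On $A$, put
$$x_i(\sigma)=\lambda v_i(U,S)=\lambda\langle B_i(U),X_S-X_U\rangle .$$
We have $\sum_Q\sigma_ix_i=\lambda G(S,U)\le32K$ and $\sum_QH(x_i)\le2K$.

Choose $R'\subset Q$ at rate $\rho$, and redraw its coordinates to obtain $S'$ from $S$. Lemma B.1 gives
$$\mathbb E\big[\mathbf 1_{\sigma,\sigma'\in A}\,e^{-I}\mid\mathcal F\big]\ge e^{-CK}\,\mathbb P(\mathcal G\mid\mathcal F)^2,\tag{C.6}$$
where, with $u=X_{S'}-X_S$ and $\xi_i=-\lambda\langle B_i(U),u\rangle$,
$$I=a\sum_{S\triangle S'}\sigma_i\xi_i+c_0\sum_{R'}H(a\xi_i).$$

**Restoring the gradients.** Suppose $\sigma,\sigma'\in A$. Define
$$\mathrm{Err}=\sum_{Q\cap S}|\langle B_i(S)-B_i(U),u\rangle|+\sum_{Q\cap S'}|\langle B_i(S')-B_i(U),u\rangle| .$$
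On $Q\cap S$, the number $\lambda v_i(S,S')$ equals $-\xi_i$ up to an error. On $Q\cap S'$, the number $\lambda v_i(S',S)$ equals $\xi_i$ up to an error. The absolute errors sum to $\lambda\,\mathrm{Err}$. Since $H$ is even and 1-Lipschitz,
$$a\lambda M(S,S')+\frac{c_0}2\mathcal H_{a\lambda}(S,S',R')\le I+2a\lambda\,\mathrm{Err}.\tag{C.7}$$

Both $(S,U)$ and $(S',U)$ satisfy (C.5) and have margin at most $2K/\lambda$. All three sets contain $W$. Hence (A.5) and (A.4) give
$$\mathrm{Err}\le60\epsilon\big(M(S,S')+4K/\lambda\big)+C\sqrt{\epsilon LK/\lambda}.$$
Using $a\le C/\rho$, $\epsilon\le\rho\le1/240$ and $\epsilon\lambda L\le\rho^2K$, we obtain
$$2a\lambda\,\mathrm{Err}\le\tfrac12a\lambda M(S,S')+CK .$$
Set $c_1=c_0^2/2$ and $\lambda'=c_1\lambda/\rho\le c_0a\lambda/2$. Convexity gives $H(sx)\le sH(x)$ for $0\le s\le1$. Thus (C.7) yields
$$\lambda'M(S,S')+\mathcal H_{\lambda'}(S,S',R')\le I+CK.\tag{C.8}$$

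Unconditionally, $R'$ contains each index independently with probability $\epsilon\rho/2$. It is independent of $S$, because $U$ is drawn afresh on $R$. Therefore $(S,S',R')$ has law $\mathbb P_{\epsilon\rho/2}$. Insert (C.8) into (C.6), average over $\mathcal F$, and apply Jensen's inequality. ∎

### C.3 Proof of Theorem 3.1

We treat the two branches of the minimum in $D_J$ separately.

**The branch $q$.** Take $\epsilon=t/n$. Run PGD also on $F_W=((1-\epsilon)n)^{-1}\sum_Wf_i$, with output $\widehat w_W$. This objective is convex and $2L$-smooth, so its projected gradient step is nonexpansive. If $(w_j)$ is the trajectory of $S\in\mathcal A$, then
$$\|\widehat w_S-\widehat w_W\|\le\eta\sum_{j<T}\|\nabla F_S(w_j)-\nabla F_W(w_j)\| .$$
Given $S$, each gradient difference is a sum of independent centered vectors, with second moment at most $2\epsilon/n$. So, with probability at least $e^{-p}/2$, we have $S\in\mathcal A$ and $\|\widehat w_S-\widehat w_W\|\le2q\sqrt{2\epsilon/n}$.

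By conditional independence given $(R,W)$ and Jensen's inequality, both $S$ and $U$ have this property with probability at least $e^{-2p}/4$. In that case $\|\widehat w_S-\widehat w_U\|^2\le32tq^2/n^2$.

**The branch $\sqrt n+n^{1/J}L$.** Put
$$\rho_*=\rho_0n^{-1/(2J)},\qquad\epsilon_0=\rho_0,\qquad\lambda_0=\frac p{\sqrt n+L\rho_*^{-2}} .$$
Start from Lemma C.1. While $\epsilon_j\ge2t/(\rho_0n)$, apply Lemma C.2 with
$$\rho=\max\{\epsilon_j,\ \rho_*,\ 2t/(n\epsilon_j)\}\le\rho_0 .$$
After $j$ stages, $\mathcal Z(\epsilon_j,\lambda_j)\ge e^{-K_j}$, where $K_j=C^{j+1}p$ and $\epsilon_j\lambda_j=(c_1/2)^j\epsilon_0\lambda_0$. Each application is valid because
$$\epsilon_j\lambda_jL\le\lambda_0L\le\rho_*^2p\le\rho^2K_j .$$

We always have $\epsilon_j\ge t/n\ge1/n$. The first entry of the maximum at least squares $\epsilon_j$, so it is selected $O(1+\log\log(en))$ times. The second is selected at most $2J$ times. Selecting the third ends the process. Thus the process stops after $m=O(J+\log\log(en))$ stages, with $t/n\le\epsilon_m\le2t/(\rho_0n)$.

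By (C.1), with probability at least $e^{-K_m}/2$, both sets lie in $\mathcal A$ and
$$M\le2K_m/\lambda_m\le C^{m+1}\frac tn\big(\sqrt n+n^{1/J}L\big).$$
Inequality (A.4) completes the proof. ∎

## D From close pairs to population risk

Fix a population minimizer $w^*\in\mathbb B$, and define
$$r_z(w)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle .$$
This function is globally nonnegative, 2-Lipschitz and $L$-smooth. It is at most 4 on $\mathbb B$. Nonnegativity and smoothness give $\|\nabla r_z\|^2\le2Lr_z$, and hence $r_z(w)\le2r_z(w')+L\|w-w'\|^2$. Together with the Lipschitz bound, this gives
$$r_z(w)\le2r_z(w')+2\varphi(\|w-w'\|).\tag{D.1}$$
We also use $s\varphi(r)\le\varphi(sr)\le s^2\varphi(r)$ for $s\ge1$.

### D.1 Few subsets overfit

Fix $T$, an output rule, and observations $z_1,\dots,z_{2n}$. Write $r_i=r_{z_i}$. For $p\ge1$, put
$$\psi=\frac{400}{\rho_0}\,\Gamma^2\varphi(\sqrt p\,D_J).$$
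For $0<b\le2$, call an $n$-set $S$ *$b$-bad* if
$$\#\{i\notin S:r_i(\widehat w_S)>b\}\ge4\,\#\{i\in S:r_i(\widehat w_S)>b/4\}+n\psi/b .$$

**Lemma D.1.** *There are at most $ne^{-p}4^n$ sets that are $b$-bad.*

*Proof.* Since $D_J^2\ge1/n$, we have $\varphi(\sqrt pD_J)\ge\min\{1,p/n\}$. If $p>n$, no set is bad. Assume $p\le n$, and suppose the claim fails.

Then some family $\mathcal A$ of at least $e^{-p}4^n$ bad sets has a common value $m\in[1,n]$ of the left-hand count. We have $m\ge n\psi/b\ge200\Gamma^2p/\rho_0$. Hence $t=100\Gamma pn/m$ lies in $[1,\rho_0n]$. Apply Theorem 3.1. Its value of $\epsilon$ satisfies $m\epsilon\ge100\Gamma p$.

For $S,U\in\mathcal A$, consider
$$n_1=\#\{i\in U\setminus S:r_i(\widehat w_S)>b\},\qquad n_2=\#\{i\in U\setminus S:r_i(\widehat w_U)>b/4\}.$$
Conditionally on $S\in\mathcal A$ alone, $n_1$ is binomial with mean $m\epsilon/2$. Conditionally on $U\in\mathcal A$ alone, $n_2$ is binomial with mean at most $m\epsilon/8$. Chernoff bounds at the threshold $m\epsilon/4$ give
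$$\mathbb P_\epsilon(S,U\in\mathcal A,\ n_1\le n_2)\le2e^{-m\epsilon/24}<e^{-\Gamma p}.$$

Some close pair therefore has $n_1>n_2$. For this pair, there is an index with $r_i(\widehat w_S)>b$ and $r_i(\widehat w_U)\le b/4$. By (D.1),
$$b<4\varphi\big(\sqrt{\Gamma t}\,D_J\big)\le400\,\Gamma^2\frac nm\,\varphi(\sqrt p\,D_J)\le\frac{n\psi}m .$$
This contradicts $m\ge n\psi/b$. ∎

### D.2 Proof of Theorem 2.1

**One horizon.** Use the levels $b=2,1,1/2,\dots$, ending with the first that is at most $1/n$. There are at most $\log_2n+3$ of them. For $0\le r\le4$,
$$r\le\frac1n+\sum_bb\,\mathbf 1_{r>b},\qquad\sum_bb\,\mathbf 1_{r>b/4}\le8r .$$
Let $\psi'=(\log_2n+3)\psi$. A set $S$ that is bad at no level satisfies
$$\frac1n\sum_{i\notin S}r_i(\widehat w_S)\le\frac{32}n\sum_{i\in S}r_i(\widehat w_S)+\frac1n+\psi'.\tag{D.2}$$
Since $\binom{2n}n\ge4^n/(2n+1)$, Lemma D.1 shows that a uniform $n$-set violates (D.2) with probability at most $Cn^3e^{-p}$. By exchangeability, the same bound holds when $S$ is the first half of $2n$ independent observations.

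Write $r$ and $r_S$ for the population and training averages of $r_z$. Condition on the first half. By Chebyshev's inequality, the left side of (D.2) is at least $r(\widehat w)-4/\sqrt n$ with probability at least $3/4$. Consequently,
$$r(\widehat w)\le32\,r_S(\widehat w)+5/\sqrt n+\psi'\tag{D.3}$$
outside an event of probability $Cn^3e^{-p}$.

Constrained optimality gives $\zeta:=\langle\nabla F(w^*),\widehat w-w^*\rangle\ge0$. Also $F(\widehat w)-F^*=r(\widehat w)+\zeta$. For both outputs, the standard PGD guarantee is $F_S(\widehat w)-F_S(w^*)\le1/(2q)$. Hence
$$r_S(\widehat w)+\zeta\le\frac1{2q}+2\|\nabla F_S(w^*)-\nabla F(w^*)\| .$$
The last norm has mean at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality, it is at most $C\sqrt{\log(1/\delta)/n}$ with probability $1-\delta/2$. This event does not depend on $T$. On it, (D.3) implies
$$F(\widehat w)-F^*\le C\Big(\frac1q+\sqrt{\frac{\log(1/\delta)}n}\Big)+\psi'.\tag{D.4}$$

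**All horizons.** If $q<1$ or $q>n^2$, the relevant value of $\Phi_\delta$ is one, while the excess risk is at most two. For the remaining horizons, use the grid of positive multiples of $\lceil1/(n\eta)\rceil$ with $\eta T\le n^2$. It has at most $n^3$ points. Choose $p=C\ell$ so that (D.3) holds at every grid point, for both outputs, with probability $1-\delta/2$.

Rounding $T$ down to the grid decreases $q$ by less than $1/n$. Each output moves by at most $\eta$ per step, so its risk changes by at most $1/n$. Since $D_J$ increases with $q$, inequality (D.4) extends to all $1\le q\le n^2$.

Finally, $D_J^2/D(q)^2$ is at most the ratio appearing in $\Lambda_J(q)$. Moving the prefactor of $\psi'$ inside $\varphi$ gives $\psi'\le\varphi\big(\sqrt{\Lambda_J(q)\ell}\,D(q)\big)$, for a sufficiently large constant in $\Lambda_J$. ∎

## E Lower bounds on rare samples

Labels are uniform on $[n^2]$. In this appendix, $S,U$ denote $n$-element sets of labels, and $\Delta=|S\setminus U|$.

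### E.1 Two feature families

**Lemma E.1.** *Let $(\varrho,\nu)=(1/n,1/n)$, or let $\nu=1$ and $\varrho=2^j/n\le1$ for an integer $j\ge0$. In dimension $2^{O(n^2)}$, there are vectors $x_U$ of a common norm at most $1/2$, and vectors $g_{U,z}$ for $z\in U$, such that $\|g_{U,z}\|\le1$ and $\sum_{z\in U}g_{U,z}=0$. For $z\in S\cap U$ and $m=\min\{1,\varrho\Delta\}$, they satisfy*
$$\|x_S-x_U\|^2\le m,\qquad\|g_{S,z}-g_{U,z}\|^2\le3\nu m,\qquad\langle g_{U,z},x_S-x_U\rangle\le-\frac m{100n\sqrt\varrho}.$$

*Proof.* In the first case, take $x_U=\mathbf 1_U/(2\sqrt n)$ and $g_{U,z}=\mathbf 1_U/n-e_z$. The three quantities equal $m/2$, $2m/n$ and $-m/(2\sqrt n)$.

In the second case, assume $\Delta\ge1$, and use the scales $s=1/n,2/n,4/n,\dots,\varrho$. Let $\phi_s(U)$ be a tensor product of $n^2$ unit vectors in $\mathbb R^2$. The factor for a label in $U$ is $(1,0)$. Every other factor is $(e^{-s/2},\sqrt{1-e^{-s}})$. For $z\in U$, obtain $\phi_{s,z}(U)$ by replacing factor $z$ with $(0,1)$.

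For fixed $U$, the vectors $\phi_{s,z}(U)$ are orthonormal. Multiplying the inner products of the factors gives
$$\langle\phi_s(S),\phi_s(U)\rangle=e^{-s\Delta},\qquad\langle\phi_{s,z}(U),\phi_s(S)\rangle=\mathbf 1_{z\notin S}\sqrt{e^s-1}\,e^{-s\Delta}.$$
Also $\langle\phi_{s,z}(S),\phi_{s,z}(U)\rangle=e^{-s\Delta}$ for $z\in S\cap U$.

Let $h_{s,z}(U)=\phi_{s,z}(U)-n^{-1}\sum_{z'\in U}\phi_{s,z'}(U)$. These vectors have norm at most one and sum to zero over $z\in U$. For $z\in S\cap U$,
$$\|h_{s,z}(S)-h_{s,z}(U)\|^2\le4(1-e^{-s\Delta})+8/n\le12m,$$
$$\langle h_{s,z}(U),\phi_s(S)-\phi_s(U)\rangle\le-\frac\Delta n\sqrt s\,e^{-s\Delta}.$$

Put $\beta_s^2=\sqrt{s/\varrho}/16$, so that $\sum_s\beta_s^2\le1/4$. Define $x_U=\bigoplus_s\beta_s\phi_s(U)$ and $g_{U,z}=\bigoplus_s\beta_sh_{s,z}(U)$. The norm and distance bounds follow, and
$$\langle g_{U,z},x_S-x_U\rangle\le-\frac1{16n\sqrt\varrho}\sum_ss\Delta\,e^{-s\Delta}.$$
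If $\varrho\Delta\le1$, keep the term $s=\varrho$. Otherwise, some scale has $1/2<s\Delta\le1$. In both cases the sum is at least $m/(2e)$. ∎

### E.2 Losses that recognize a code

Fix one of these families, and put
$$c_2=10^{-4},\qquad\alpha=c_2\min\Big\{1,\frac L{\nu n\sqrt\varrho}\Big\},\qquad\kappa=\frac{c_2\alpha}{n\sqrt\varrho},\qquad\lambda=\frac{2\log(8n)}q .$$

**Lemma E.2.** *Suppose $\lambda\le\kappa$. For an integer $1\le k\le n$, set*
$$\theta^2=\frac1{16}\min\Big\{1,\ \frac\kappa\lambda\min\{1,\varrho k\}\Big\}.$$
*There is an instance of dimension $2^{O(n^2)}$ on which both outputs have excess risk at least $c\varphi(\theta)$, with probability at least $n^{-3(k-1)}/2$.*

*Proof.* **The code.** At most $(1+n(n^2-n))^{k-1}\le n^{3(k-1)}$ sets lie within $k-1$ exchanges of a given set. Greedy selection gives a family $\mathcal C$ with pairwise $\Delta\ge k$ that contains at least a fraction $n^{-3(k-1)}$ of all $n$-sets. The sampled labels are distinct with probability at least $1/2$, and their set is then uniform. Thus the sample is a member of $\mathcal C$ with the stated probability.

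**The losses.** Write $w=(x,y)$ with $y\in\mathbb R^{\mathcal C}$. For $U\in\mathcal C$ and $z\in U$, put
$$w^U=(x_U,\theta e_U),\qquad G_{U,z}=(\alpha g_{U,z},0)-\lambda w^U .$$
The points $w^U$ have a common norm smaller than one. Define
$$h_z(w)=\max_{U\in\mathcal C:\,z\in U}\Big\{\langle G_{U,z},w-w^U\rangle+\frac2L\|G_{U,z}\|^2\Big\},$$
$$\pi_z(y)=\frac12\max\big(\{0\}\cup\{y_U:U\in\mathcal C,\ z\notin U\}\big).$$
Set $h_z=0$ if no member of $\mathcal C$ contains $z$.

Let $\widetilde h(w)=\min_v\{h(v)+\frac L8\|w-v\|^2\}$ denote the Moreau envelope. For a finite maximum of affine functions, it is convex and $L/4$-smooth, and its gradients lie in the convex hull of the slopes. Let $\mathrm{Hub}(w)$ equal $\|w\|^2/2$ on $\mathbb B$ and $\|w\|-1/2$ outside. The loss is
$$f(w,z)=\widetilde h_z(w)+\widetilde\pi_z(y)+\lambda\,\mathrm{Hub}(w).$$
Since $\alpha,\lambda\le c_2$, it is globally convex, 1-Lipschitz and $L$-smooth.

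**The empirical minimizer.** Take distinct $S,U\in\mathcal C$ and $z\in S\cap U$. Put $A=\alpha m/(n\sqrt\varrho)$. Since $m\ge\min\{1,\varrho k\}$,
$$\lambda\|w^S-w^U\|^2\le\lambda m+2\lambda\theta^2\le2\kappa m=2c_2A .$$
Lemma E.1 and the equality of the norms of $w^S,w^U$ now give
$$\begin{aligned}\langle G_{U,z},w^S-w^U\rangle+\frac2L\|G_{S,z}-G_{U,z}\|^2&\le-\frac A{100}+\frac{12\alpha^2\nu m}L+\Big(\frac\lambda2+4\lambda^2\Big)\|w^S-w^U\|^2\\&\le-\frac A{100}+14c_2A<0 .\end{aligned}$$
The left side is the value of branch $U$ of $h_z$ minus that of branch $S$, evaluated at $w^S-(4/L)G_{S,z}$. So $G_{S,z}$ is a subgradient of $h_z$ at that point. The optimality condition for the envelope gives $\nabla\widetilde h_z(w^S)=G_{S,z}$.

For $z\in S$, the point $\theta e_S$ minimizes $\pi_z$, so $\nabla\widetilde\pi_z(\theta e_S)=0$. Since the $g_{S,z}$ sum to zero, $\nabla F_S(w^S)=0$.

**The trajectory.** Fix a sample $S\in\mathcal C$. On $\mathbb B$, the objective $F_S$ is $\lambda\|w\|^2/2$ plus a convex $L/2$-smooth function. Its projected gradient step is therefore a $(1-\eta\lambda)$-contraction with fixed point $w^S$. For $j\ge T/2$,
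$$\|w_j-w^S\|\le e^{-\lambda q/2}=\frac1{8n}\le\frac\theta2,$$
where we used $\theta^2\ge1/(16n)$.

The coordinate $y_S$ stays nonnegative at every step. Indeed, $\partial_{y_S}\widetilde h_z\le0$, and $\widetilde\pi_z$ does not depend on $y_S$ for $z\in S$. The quadratic term and the projection only multiply by positive factors. Both outputs $\widehat w=(\widehat x,\widehat y)$ consequently have $\widehat y_S\ge\theta/4$.

**The risk.** At least half of the labels lie outside $S$. For such a label, $\pi_z(y)\ge(y_S)_+/2$. Taking envelopes gives $\widetilde\pi_z(\widehat y)\ge\varphi(\theta/4)/8\ge\varphi(\theta)/128$. Every $\widetilde\pi_z$ is nonnegative and vanishes at zero, and every $\widetilde h_z$ is $\lambda\theta$-Lipschitz in $y$. Comparing with the feasible point $(\widehat x,0)$,
$$F(\widehat w)-F^*\ge\frac{\varphi(\theta)}{256}-\lambda\theta\|\widehat y\|+\frac\lambda2\|\widehat y\|^2\ge\frac{\varphi(\theta)}{256}-\frac{\lambda\theta^2}2\ge\frac{\varphi(\theta)}{512}.\qquad∎$$

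### E.3 Proof of Theorem 2.4

It suffices to realize each of the three terms of $\Phi_\delta$, capped at one, on a separate instance. We then select the instance for the largest term.

**Optimization.** In one dimension, take $f(w)=-sw$ with $s=\min\{1,1/(2q)\}$. All iterates up to time $T$ are at most $1/2$. Both outputs have excess risk at least $s/2$.

**Statistics.** Take $f(w,z)=zw$, where $z\in\{-1,1\}$ has mean $\mu=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. If the sample mean is nonpositive, all iterates are nonnegative and the excess risk is at least $\mu$.

Under unbiased signs, this event has probability at least $1/2$. The likelihood ratio of the unbiased law to the biased law has second moment $(1-\mu^2)^{-n}$ under the latter. By Cauchy–Schwarz, the biased probability is at least
$$\tfrac14(1-\mu^2)^n\ge\tfrac14\sqrt\delta>\delta .$$

**Overfitting.** Choose
$$k=\min\Big\{n,\ 1+\Big\lfloor\frac{\log(1/(4\delta))}{3\log n}\Big\rfloor\Big\}.$$
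Then $n^{-3(k-1)}/2\ge2\delta$. Either $k=n$, or $k\ge c\ell/\log(en)$. Let $\tau=1/\lambda=q/(2\log(8n))$. We have $D(\tau)^2\ge1/n$ and $D(\tau)^2\ge cD(q)^2/\log^2(en)$. It therefore suffices to obtain risk at least $c\min\{1,\varphi(\sqrt kD(\tau))\}$.

If $\tau<\sqrt n/c_2^2$, then $kD(\tau)^2\le C\log(1/\delta)/n$, and the statistical instance suffices.

Otherwise, the first family of Lemma E.1 has $\kappa=c_2^2/\sqrt n\ge\lambda$. It gives
$$\theta^2\ge c\min\{1,k\tau/n^{3/2}\}\qquad\text{and}\qquad\theta^2\ge k/(16n).$$
The second family satisfies $\lambda\le\kappa$ whenever
$$\varrho\le\varrho_*:=\min\Big\{1,\ \frac{c_2^4\tau^2}{n^2},\ \frac{c_2^2L\tau}{n^2}\Big\}.$$
If $\varrho_*\ge1/n$, choose an admissible $\varrho\in(\varrho_*/2,\varrho_*]$. This gives $\theta^2\ge\min\{1,k\varrho_*\}/32$. If $\varrho_*<1/n$, the first family already gives that bound.

Since $\tau\ge\sqrt n$,
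$$D(\tau)^2\le\frac{2\tau}{n^{3/2}}+\frac{\min\{\tau^2,L\tau\}}{n^2}.$$
One of the two families thus has $\theta^2\ge c\min\{1,kD(\tau)^2\}$. Lemma E.2 completes the proof. ∎
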